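# Possible Combinations of Central Moments for Interval Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

The shape of a sample is usually described by several moments at once. When each sample value is only known to lie in an interval, the existing algorithms bound these moments one at a time. We ask which values the moments can take together. We prove that the possible values of each moment, given all the lower ones, always fill an interval if and only if no data interval contains two overlapping data intervals in its interior. For such data, we give an algorithm that either finds a sample matching $m$ prescribed moments within $\varepsilon$, or correctly reports that no sample matches them exactly. Its running time is polynomial in the input size (including $m$) and in $\log(1/\varepsilon)$. The condition holds, in particular, when no three intervals have a common point. If we only require that no four intervals have a common point, the same problem is NP-hard.

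## 1 Formulation of the Problem

**Moments are used together.** Measurement results $x_1,\dots,x_n$ are commonly summarized by their average and their central moments

$$E=\frac1n\sum_{i=1}^n x_i,\qquad M_m=\frac1n\sum_{i=1}^n(x_i-E)^m\quad(m\ge2).$$

A higher moment is rarely used alone. Skewness and kurtosis also involve the variance $M_2$, and fitting a four-parameter distribution by the method of moments requires all of $E,M_2,M_3,M_4$.

**Case of interval data.** Because of measurement errors, censoring, or privacy protection, we may only know that $x_i\in\mathbf x_i=[a_i,b_i]$. By a *sample* we mean a tuple $x\in\mathbf x_1\times\dots\times\mathbf x_n$, and by a *sorted sample* its non-decreasing rearrangement. A combination $(E,M_2,\dots,M_m)$ is *possible* if some sample has these moments. Prescribing such a combination is equivalent to prescribing the power sums

$$p_k(x)=x_1^k+\dots+x_n^k,\qquad k=1,\dots,m.$$

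Exactly known values only add constants to the power sums, so we set them aside and assume that $a_i<b_i$.

**Case of a single moment: what is known?** Computing the range of the variance is NP-hard [3]. Kreinovich, Longpré, Ferson, and Ginzburg [9] call intervals *$C$-wise disjoint* if no $C$ of them have a common point. For fixed $C$ and $m$, they compute the range of $M_m$ for such intervals in polynomial time. Other feasible cases include a single measuring instrument [15], privacy-related data [6], and random data [12]; see [11] for an overview.

These results treat each characteristic separately. Separate ranges of the first four moments have been used to fit distributions [16], but they do not tell us which combinations can occur.

**Gaps can appear.** The range of one moment is always an interval. This can fail once the lower moments are known. Let

$$\mathbf x_1=[-2,2],\qquad \mathbf x_2=\mathbf x_3=[-1,1],\qquad E=0,\qquad M_2=2.$$

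The only such samples are $(-2,1,1)$ and $(2,-1,-1)$. Thus $M_3=-2$ and $M_3=2$ are possible, and nothing in between is. For which data do such gaps occur? And how can we check whether a given combination is possible?

**Case of unrestricted values: what is known?** Arnold, Givental, and Kostov [2, 5, 8] proved that the sorted real $n$-tuples with given $p_1,\dots,p_m$ form a contractible or empty set. For $m\ge2$, the next power sum has a unique maximum and a unique minimum on this set, at tuples in which single values alternate with possibly repeated ones; see also [10]. Non-negative values are treated in [1]. Algorithms built on this theory, such as those in [14], are polynomial for each fixed number of power sums.

In these works, all the variables obey the same constraint. With individual intervals, the example above shows that even connectedness can fail.

In this paper, we find exactly for which interval data connectedness survives, and for all such data we give an algorithm that is also polynomial in $m$. We borrow two standard tools: counting sign changes, from the theory of Chebyshev systems [7], and perturbing a factor of a real-rooted polynomial (see, e.g., [13]).

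## 2 First Result: When There Are No Gaps

**Definition 1.** *We write $j\Subset i$, and call $i$ and $j$* nested*, if $a_i<a_j$ and $b_j<b_i$. Two intervals* overlap *if they have a common interior point. A* covered overlap *is a triple of different indices $i,j,k$ such that $j\Subset i$, $k\Subset i$, and $\mathbf x_j$ overlaps $\mathbf x_k$.*

**Theorem 1.** *For any intervals $\mathbf x_1,\dots,\mathbf x_n$, the following are equivalent:*

- *(a) there are no covered overlaps;*
- *(b) for every $m\ge1$ and every possible combination of the first $m$ moments, the corresponding values of $M_{m+1}$ form an interval;*
- *(c) for every $m\ge1$ and every possible combination of the first $m$ moments, the corresponding sorted samples form a connected set.*

In particular, there are no gaps for intervals of equal width, for intervals taken from a fixed partition of the line (the privacy case), or for 3-wise disjoint intervals. Conversely, a single covered overlap creates a gap for some $m$, whatever the other intervals are.

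All the proofs are given in Section 6.

## 3 Second Result: Extreme Samples Are Unique (Case of No Covered Overlaps)

**Theorem 2.** *Assume that there are no covered overlaps. Let $F$ be the set of sorted samples with a given possible combination of the first $m$ moments. Then $M_{m+1}$ has exactly one local minimum point $x^-$ and exactly one local maximum point $x^+$ on $F$. For every $y\in F$ and every $f\in C^{m+1}(\mathbb R)$ with $f^{(m+1)}\ge0$,*

$$\sum_i f(x^-_i)\le\sum_i f(y_i)\le\sum_i f(x^+_i).$$

Thus, the same two samples give the ranges of all the moments $M_{m+1},M_{m+3},\dots$ on $F$.

In particular, for $\mathbf x_1=\mathbf x_2=\mathbf x_3=[-1,1]$, $E=0$, and $M_2=1/2$, we have $x^-=(-1,\frac12,\frac12)$ and $x^+=(-\frac12,-\frac12,1)$. So $M_3$ ranges over $[-\frac14,\frac14]$ and $M_5$ over $[-\frac5{16},\frac5{16}]$.

## 4 Third Result: Matching Any Number of Moments in Polynomial Time (Case of No Covered Overlaps)

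A sample with given rational moments may have to be irrational, so we allow a tolerance.

**Definition 2.** *In the* matching problem*, we are given intervals with rational endpoints, rational values $E,M_2,\dots,M_m$, and a rational $\varepsilon>0$, all in binary notation. We must either produce a sample whose first $m$ moments are within $\varepsilon$ of these values, or correctly report that the given combination is not possible. The number $m$ is not fixed.*

**Theorem 3.** *For intervals without covered overlaps, the matching problem can be solved in polynomial time. If the given combination is possible, then the endpoints of the corresponding range of $M_{m+1}$ can also be computed with accuracy $\varepsilon$ in polynomial time.*

**Preparation.** We rescale the data so that all the intervals lie in $[0,1]$, and convert the given moments into power sums $c_1,\dots,c_m$. From now on, $\varepsilon$ is the tolerance for the power sums; this increases $\log(1/\varepsilon)$ only polynomially. We number the intervals in lexicographic order of the pairs $(a_i,b_i)$.

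We use $\theta=1/(100m)$ and a threshold $\delta=2^{-N}$ that is chosen in the proof. All sample values are kept as multiples of $\rho=\delta/(2000mnd)$, where $d$ is the common denominator of the endpoints.

**States.** The algorithm works in rounds $\ell=1,\dots,m$. It maintains a list of the $n$ indices, a sample $x$ that is non-decreasing along the list, and a division of the list into consecutive, possibly empty, groups

$$Z_0,\ K_1,\ Z_1,\ \dots,\ K_\ell,\ Z_\ell .$$

Indices in the groups $Z_k$ are *resting*. The groups $K_k$ are *knots*, odd or even according to $k$.

Indices $j\Subset i$ are *in conflict* if either $i$ precedes $j$ in the list and $x_i>a_j$, or $i$ follows $j$ and $x_i<b_j$. In both cases $x_i\in\mathbf x_j$, so $x_i$ is not an endpoint of $\mathbf x_i$. To *exchange* two neighbors in conflict means to swap their places, their groups, and their values.

The list, the sample, and the groups form a *state* if the following conditions hold:

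- (S1) For $i\in Z_k$, we have $x_i=a_i$ if $k$ is even and $x_i=b_i$ if $k$ is odd.
- (S2) An odd knot has at most one member. All members of an even knot have the same value.
- (S3) If $i$ precedes $j$ and they are not nested, then $i<j$; hence $a_i\le a_j$ and $b_i\le b_j$.
- (S4) No resting index is in a conflict.

Odd knots will move to the right and even knots to the left; we call this direction *forward*. The *slack* of an odd knot $\{i\}$ is the distance from $x_i$ to the nearest of the following points: $b_i$; the value of the successor of $i$, if there is one; and $a_j$, if this successor $j$ is resting and $j\Subset i$. The slack of an even knot is the distance from its value to the nearest among the value of its predecessor and the left endpoints of its members.

**The algorithm.** We start with the list $1,\dots,n$, with all indices in $Z_0$. In round $\ell$, we append empty groups $K_\ell,Z_\ell$ and set $\sigma=(-1)^{\ell-1}$. As long as $\sigma\cdot(c_\ell-p_\ell(x))>\delta$, we apply the first applicable rule:

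- **R1.** If a knot is empty, we transfer to it the last index from the earlier groups. If there is no such index, the round ends.
- **R2.** If the predecessor of an even knot has the same value as this knot, it joins the knot.
- **R3.** Suppose that an odd knot $K_k=\{j\}$ has $x_j=b_j$. If $j$ is in conflict with its predecessor, we exchange them. Otherwise, we transfer $j$ to $Z_k$.
- **R4.** Suppose that a member of an even knot $K_k$ is at its left endpoint. We sort $K_k$ by index, so that its last member $j$ has $x_j=a_j$. If $j$ is in conflict with its successor, we exchange them. Otherwise, we transfer $j$ to $Z_k$.
- **R5.** Suppose that the successor $j$ of an odd knot $K_k=\{i\}$ is resting, $j\Subset i$, and $x_i=a_j$. Then $i$ *jumps* over $j$: we put $j$ at the end of $Z_{k-1}$ and set $x_j=a_j$, $x_i=b_j$.
- **R6.** If a knot has slack less than $\delta$, we move it forward by its slack.
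- **R7.** If an odd knot is closer than $\delta/2$ to the previous knot, we move it forward by $\delta/2$.
- **R8.** Otherwise, we move all the knots, as follows.
  - Let $z_k$ be the value of $K_k$ and $n_k$ its size. Let $g_k$ be the minimum of its slack and of its distances to the other knots. Put
  $$G_k(t)=\prod_{r\ne k}(t-z_r),\qquad \pi_k=G_k(z_k),\qquad \gamma=\sigma\min\Big(\frac{|c_\ell-p_\ell(x)|}{\ell},\ \theta\min_k n_k|\pi_k|g_k\Big).$$
  - With $h_k=\gamma u_k/(n_k\pi_k)$, we solve the system
  $$\Phi_r(u)\stackrel{\rm def}{=}\frac1\gamma\sum_{k=1}^{\ell}n_k\int_{z_k}^{z_k+h_k}G_r(t)\,dt=1,\qquad r=1,\dots,\ell,$$
  by the simultaneous iterations $u_r\leftarrow u_r+1-\Phi_r(u)$, starting from $u=(1,\dots,1)$.
  - We replace each $z_k$ by a multiple of $\rho$ that is within $\rho$ of $z_k+h_k$ and is not behind $z_k$.

After round $m$, we return $x$ if $|p_k(x)-c_k|\le\varepsilon$ for all $k\le m$. Otherwise, we report that the combination is not possible.

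For a possible combination, this sample also gives one endpoint of the range of $M_{m+1}$. To get the other, we run one more round with the unreachable target $c_{m+1}=(-1)^m(n+1)$.

In particular, in the example of Section 3 (in the original scale, and up to rounding), the three rounds end at $(-1,0,1)$, $(-1,\frac12,\frac12)$, and $(-\frac12,-\frac12,1)$.

## 5 Fourth Result: Matching Is NP-Hard for 4-wise Disjoint Intervals

Theorems 1–3 apply to all 3-wise disjoint intervals. For a single moment, the value of $C$ only affects the constant factor in the running time [9]. For combinations of moments, there is a threshold between $C=3$ and $C=4$.

**Theorem 4.** *The matching problem is NP-hard for 4-wise disjoint intervals. Moreover, for every $k\ge1$, there are $3k$ such intervals and a combination of the first $2k$ moments for which the set of possible values of $M_{2k+1}$ has at least $2^k$ connected components.*

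In both statements, the number of moments grows with $n$.

## 6 Proofs

**Common tools.** Let $F(c_1,\dots,c_m)$ be the compact set of sorted samples with $p_k=c_k$ for all $k\le m$. On this set, $M_{m+1}$ differs from $p_{m+1}/n$ by a constant.

For samples $x$ and $y$, put
$$D(t)=\#\{i:x_i\le t\}-\#\{i:y_i\le t\}.$$
This function depends only on the sorted samples. We disregard the finitely many $t$ that are entries of $x$ or $y$. The *move* of $i$ is the open segment between $x_i$ and $y_i$. It is a *right* move if $x_i<y_i$ and a *left* move if $x_i>y_i$. Then $D(t)$ is the number of right moves containing $t$ minus the number of left moves containing $t$, so

$$\sum_i f(y_i)-\sum_i f(x_i)=\int f'(t)D(t)\,dt.\tag{1}$$

Newton's identities give the following fact.

(N) *If $G$ is monic of degree $m+1$, then replacing the roots of $G$ by those of $G-\gamma$ preserves $p_1,\dots,p_m$ and adds $(m+1)\gamma$ to $p_{m+1}$.*

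If $j\Subset i$, we call $j$ *inner* and $i$ *outer*. A chain $k\Subset j\Subset i$ is a covered overlap. So, without covered overlaps, no index is both inner and outer. We say that $i$ *hides* $j$ if $j\Subset i$ and the move of $i$ contains the interior of $\mathbf x_j$. An index that is not hidden, and its move, are *visible*.

**Lemma 1.** *Assume that there are no covered overlaps, and that whenever a right move and a left move intersect, one of the two indices hides the other. Then every $t$ with $D(t)>0$ lies in a visible right move, and every $t$ with $D(t)<0$ lies in a visible left move.*

*Proof.* Let $D(t)>0$, so that $t$ lies in the right move of some $j$. If $j$ is hidden by $i$, then $i$ is outer, hence visible, and its move contains $t$. Suppose that this is a left move. Then $i$ hides every index whose right move contains $t$. Two such indices would form a covered overlap with $i$. So $D(t)\le1-1=0$, a contradiction. The case $D(t)<0$ is symmetric. ∎

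**Lemma 2.** *Assume that there are no covered overlaps. Let $\sigma=\pm1$, let $x$ be a local maximum point of $\sigma p_{m+1}$ on $F=F(c_1,\dots,c_m)$, and let $y\in F$, $y\ne x$. Then $\sigma qD\le0$ for some monic polynomial $q$ of degree $m$ with distinct real roots, and $\sigma p_{m+1}(y)<\sigma p_{m+1}(x)$.*

*Proof.* Assign the entries of $x$ and of $y$ to the intervals so that both are samples and $\sum x_iy_i$ is as large as possible. Let the right move of $i$ intersect the left move of $j$. Then $x_i<x_j$ and $y_i>y_j$. Swapping $x_i$ with $x_j$, or $y_i$ with $y_j$, would increase the sum, so neither swap yields a sample. Thus

$$(x_i<a_j\ \text{ or }\ x_j>b_i)\quad\text{and}\quad(y_i>b_j\ \text{ or }\ y_j<a_i).$$

The inequalities $x_i<a_j$ and $y_j<a_i$ are incompatible, since they give $a_i<a_j<a_i$. Likewise, $x_j>b_i$ and $y_i>b_j$ are incompatible. In each of the two remaining cases, one index hides the other. So Lemma 1 applies.

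Suppose that there are $t_0<\dots<t_m$ with $\sigma(-1)^{m-k}D(t_k)>0$ for all $k$. Choose visible moves $S_k\ni t_k$ of the corresponding directions. Consecutive ones are opposite and visible, hence disjoint. So $S_0,\dots,S_m$ follow each other from left to right and belong to different indices.

Let $z_k$ be the entry of $x$ at which $S_k$ starts, and let $G(t)=\prod_k(t-z_k)$. The number of roots of $G$ to the right of $t_k$ is $m-k$ if $S_k$ is a right move, and $m-k+1$ otherwise. In both cases, $\sigma G(t_k)>0$. For small $\gamma$ of sign $\sigma$, the polynomial $G-\gamma$ therefore has a root in each $S_k$. These are all its roots, and they tend to the $z_k$ as $\gamma\to0$. By (N), substituting them for the $z_k$ gives points of $F$ arbitrarily close to $x$ with larger $\sigma p_{m+1}$. Hence no such $t_0,\dots,t_m$ exist.

By (1), the non-zero function $D$ is orthogonal to all polynomials of degree less than $m$, so it changes sign at least $m$ times. By the above, it changes sign exactly $m$ times, and its last sign is $-\sigma$. Place the roots of $q$ at the sign changes. Then $\sigma qD\le0$, and
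$$\sigma\,(p_{m+1}(y)-p_{m+1}(x))=(m+1)\int\sigma qD\,dt<0.\qquad∎$$

**Proof of Theorem 1.** Assume (a). If $F$ were a union of two disjoint non-empty compact sets, each of them would contain a local maximum point of $p_{m+1}$, contrary to Lemma 2. So (a) implies (c). By continuity, (c) implies (b).

Now assume (b). A compact set is connected if some continuous real function on it has connected level sets and maps it onto an interval. For $m\ge n$, the set $F(c_1,\dots,c_m)$ has at most one point. By downward induction on $m$, all the sets $F=F(c_1,\dots,c_m)$ are connected. For the same reason, so are the sets

$$\{y\in F:\ \sigma p_{m+1}(y)\le\sigma p_{m+1}(x)\},\qquad x\in F,\quad\sigma=\pm1.\tag{2}$$

Suppose that there is a covered overlap. We will find a set (2) in which $x$ is isolated but is not the only point.

*The sample $x$.* Let $i_0$ be the covering index, and let $[u,w]$ be the union of the two covered intervals. Let $v$ be a common interior point of these two that is not an endpoint of any data interval. Let $J=\{i:\mathbf x_i\subseteq[u,w]\}$.

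At least two intervals from $J$ contain $v$. Among those that do, choose $i_1$ with $a_{i_1}=u$, then $i_2\ne i_1$ with the largest left endpoint, and $i_3$ with $b_{i_3}=w$. The index $i_3$ may equal $i_1$ or $i_2$. Define $x$ as follows:

- for $i\notin J$, $i\ne i_0$, the values $x_i$ are distinct interior points of the $\mathbf x_i$ lying outside $[u,w]$;
- $x_{i_0}=w+\tau$ for a small $\tau>0$, and $x_{i_2}=v$;
- for the other $i\in J$, $x_i=a_i$ if $a_i<v$, and $x_i=b_i$ if $a_i>v$.

We call the values in the first two items *free*. Let $m$ be their number, and let $q$ be the monic polynomial with these roots. Let $\sigma$ be the sign of $q$ on $[u,v)$; on $(v,w]$, its sign is $-\sigma$. Let $F=F(p_1(x),\dots,p_m(x))$.

*The point $x$ is isolated in (2).* Call a closed segment *tight* if it contains as many entries of $x$ as it contains data intervals. Every sample has at least that many entries in the segment. So, under a small change of the sorted sample, no entry can leave a tight segment.

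Take $\kappa>0$ such that $[v-\kappa,v+\kappa]$ contains no endpoints, and let $t$ be a non-free entry of $x$.

- If $t\le a_{i_2}$, then $[t,w]$ is tight: both numbers count the $i\in J$ with $a_i\ge t$.
- If $a_{i_2}<t<v$, then $[t,v-\kappa]$ is tight: both numbers count the $i\in J$ with $t\le a_i<v$, since these have $b_i<v$ by the choice of $i_2$.
- If $t>v$, then $[v+\kappa,t]$ is tight: both numbers count the $i\in J$ with $a_i>v$ and $b_i\le t$.

Hence, for $y$ close to $x$, we have $D\ge0$ near the entries in $[u,v)$ and $D\le0$ near the entries in $(v,w]$. Near each free value, $D$ has a constant sign on a short, possibly empty, segment starting at this value, and vanishes otherwise. Shifting each root of $q$ to the appropriate end of its segment, we get a monic $\widetilde q$ of degree $m$ with $\sigma\widetilde qD\ge0$. By (1), $\sigma p_{m+1}(y)>\sigma p_{m+1}(x)$ for all $y\in F$ that are close to $x$ and different from it.

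*There is another point in (2).* The polynomial $G(t)=(t-u)q(t)$ has simple roots, all of which are entries of $x$. The roots $u$, $v$, $w+\tau$ are consecutive. For small $\tau$, the roots of $G-G(w)$ are real and close to those of $G$, and $w+\tau$ is replaced by $w$. Since $G'$ has the same sign at $u$ and at $w+\tau$, the root $u$ also moves to the left, to some $u'<u$.

The new values again form a sample. Indeed, give each perturbed free value other than $w$ to its former owner. Then give $u'$ to $i_0$ and $w$ to $i_3$. If $i_3\ne i_1$, give $i_1$ the value released by $i_3$. This value either is close to $v$ or belongs to $[u,v)$, so it lies in $\mathbf x_{i_1}$.

By (N), the new sample belongs to $F$, and $\sigma p_{m+1}$ has changed by $(m+1)\sigma G(w)<0$. So the set (2) is disconnected. This contradiction shows that (b) implies (a). ∎

**Proof of Theorem 2.** Extreme points exist by compactness, and Lemma 2 shows that there are no other local extrema. Take $x=x^+$, and let $q$ be as in Lemma 2. Let $L$ be the polynomial of degree less than $m$ that interpolates $f'$ at the roots of $q$. Then $f'(t)-L(t)=q(t)f^{(m+1)}(\xi_t)/m!$ for some $\xi_t$. Therefore,
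$$\int f'D\,dt=\int(f'-L)D\,dt\le0,$$
and (1) gives the upper bound. The lower bound follows in the same way, with $\sigma=-1$. ∎

**Proof of Theorem 3.** We start with two properties of conflicts.

**Lemma 3.** *Assume that there are no covered overlaps, that (S3) holds, and that the sample $x$ is non-decreasing along the list. Let $j\Subset i$.*

*(i) If $i$ is in conflict with $j$, then every index between them is in conflict with $j$.*

*(ii) If $i$ and $j$ are neighbors and $x_i\in\mathbf x_j$, then $i$ is in conflict with no index other than $j$.*

*Proof.* (i) By symmetry, let $i$ precede $j$, and let $r$ lie between them. Then $x_r\ge x_i>a_j$, so it suffices to show that $j\Subset r$. Suppose not. Since $r\Subset j$ is impossible, (S3) gives $a_r\le a_j<x_r\le b_r\le b_j<b_i$. So $\mathbf x_r$ overlaps $\mathbf x_j$, and (S3), applied to $i$ and $r$, forces $r\Subset i$. This is a covered overlap.

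(ii) Let $r\Subset i$, $r\ne j$. Then $\mathbf x_r$ does not overlap $\mathbf x_j$. By (S3), $b_r\le a_j\le x_i$ if $r$ precedes the pair, and $a_r\ge b_j\ge x_i$ if $r$ follows it. ∎

By (ii), an exchange turns a state into a state. The rest of the proof has five steps.

*Step 1: the motions are well defined.* If none of R1–R5 applies, then all the slacks are positive. The only case that is not immediate is the distance from an odd knot $K_k=\{i\}$ to a resting successor $j$. Since no knot is empty, $j\in Z_k$, so $x_j=b_j$. Either $b_j\ge b_i>x_i$, or $j\Subset i$ by (S3), and then $x_i\le a_j<b_j$ by (S4).

Consider R8. The distance from a knot to the knot ahead of it is at least its slack. Since R6 and R7 do not apply, all $g_k\ge\delta/2$.

Let $u$ be complex, with all $|u_k|\le2$. Then $|h_k|\le2\theta g_k$. On the segment from $z_k$ to $z_k+h_k$, each ratio $(t-z_r)/(z_k-z_r)$, $r\ne k$, is within $2\theta$ of 1. So, on this segment,

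$$\Big|\frac{G_k}{\pi_k}-1\Big|\le e^{2\theta m}-1<0.03,\qquad \Big|\frac{G_r}{\pi_k}\Big|\le2\theta e^{2\theta m}<\frac{0.03}{m}\quad(r\ne k).$$

The value $\Phi_r(u)$ is the sum, over $k$, of $u_k$ times the average of $G_r/\pi_k$ on the $k$-th segment. Thus $|\Phi_r(u)-u_r|\le0.12$. By Cauchy's estimate, our iteration is a contraction of the real cube $\max_k|u_k-1|\le1/2$, with constant $0.24$ in the maximum norm. Its fixed point has $|u_k-1|\le0.12$, and can be computed with the required accuracy in polynomial time.

The sign of $\pi_k$ is $(-1)^{\ell-k}$, so $h_k$ has sign $(-1)^{k-1}$. Even after rounding, each knot moves forward by at most $2\theta g_k$, which is less than half of its slack.

The $G_r$ are monic and form a basis of the polynomials of degree less than $\ell$. Hence, before rounding, R8 preserves $p_1,\dots,p_{\ell-1}$ and adds $\ell\gamma$ to $p_\ell$. In particular, it does not overshoot $c_\ell$.

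*Step 2: every rule produces a state.* Rules R1–R5 do not change the sorted sample (before a jump, $j\in Z_k$ and $x_j=b_j$). The slacks ensure that R6–R8 keep the values ordered and inside their intervals. Conditions (S1)–(S3) are clearly preserved, and exchanges have been dealt with. It remains to check (S4) for transfers to rest, jumps, and motions.

When R3 puts $j$ to rest, all later values are at least $b_j$, and a conflict with an earlier index is excluded by Lemma 3(i). The case of R4 is symmetric.

After a jump, the values before $j$ are at most $a_j$, and those after $j$ are at least $b_j$. So $j$ is in no conflict, and by Lemma 3(ii), neither is $i$.

If a motion put a resting index $j$ into a conflict, then by Lemma 3(i), $j$ would be in conflict with a neighbor $i$ that has just moved towards it. If $i$ precedes $j$, it forms an odd knot, and its slack ensures that $x_i\le a_j$. If $i$ follows $j$, it belongs to an even knot $K_k$; then $j\in Z_{k-1}$ and $x_i\ge x_j=b_j$. In neither case is there a conflict.

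*Step 3: the number of steps.* Number the groups $0,1,\dots,2m$ in their order, and call the number of an index's group its *height*. The total height is at most $2mn$. Rules R1 and R2 and the transfers in R3 and R4 increase it. Exchanges preserve it, and a jump decreases it by 2.

An outer index can lose height only through an exchange in R4, which takes it from an odd knot to the previous knot. So, once it leaves an odd knot upward, it never returns to that knot.

Suppose that an outer index $i$ has just entered an odd knot $K_k$ through an exchange in R3, or has just jumped while in $K_k$. Then $x_i=b_j$, where $j\Subset i$ is its predecessor. By Lemma 3(ii), $i$ is in no conflict. While $i$ stays in $K_k$, its value can only grow, and the set of indices before it changes only through its own jumps. So $i$ is never in conflict with an earlier index, and it can leave $K_k$ only upward.

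Thus, each pair $(i,k)$ accounts for at most one exchange in R3 and at most $n$ jumps. It follows that there are $O(mn^2)$ height-increasing steps. Each exchange in R4 removes an outer index from an odd knot, where it was put by R1 or by an exchange in R3. Altogether, R1–R5 are applied $O(mn^2)$ times.

Between two such applications within a round, slacks do not increase, and the distance from an even knot to the next knot does not decrease. In this period, R7 is used at most $m$ times. R6 is used at most once, since it produces a zero slack.

If R8 uses $|\gamma|=|c_\ell-p_\ell(x)|/\ell$, the round ends, because rounding changes $p_\ell$ by at most $mn\rho<\delta$. Otherwise, some knot moves by at least $\theta g_k/2$. This either multiplies a slack lying in $[\delta,1]$ by at most $1-\theta/2$, or multiplies one of the above distances, lying in $[\delta/2,1]$, by at least $1+\theta/2$. So R8 is used $O(m^2\log(1/\delta))$ times in each period. The total number of steps is
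$$T=O(m^3n^2\log(1/\delta)),$$
and each step takes polynomial time.

*Step 4: states are extreme.*

**Lemma 4.** *Assume that there are no covered overlaps. Let $x$ be the sample of a state in which all the groups before $Z_s$ and after $Z_{s+\ell-1}$ are empty. Then, for every sample $y$,*

$$(-1)^{s+\ell-1}\big(p_\ell(y)-p_\ell(x)\big)\ge-\ell\,2^\ell\max_{k<\ell}|p_k(y)-p_k(x)|,$$

*where the maximum is 0 for $\ell=1$.*

*Proof.* An *inversion* is a pair in which $i$ precedes $j$ and $y_i>y_j$. We may perform exchanges, leaving each $y_i$ attached to its index. We may also permute the entries of $y$, as long as $y$ remains a sample. Neither operation changes $D$. Use them to minimize the number of inversions.

Let $(i,j)$ be an inversion. Swapping $y_i$ and $y_j$ would reduce the number of inversions, so $y_i>b_j$ or $y_j<a_i$. By (S3), every inversion is therefore a nested pair.

Let $y_i>b_j$, so that $j\Subset i$. Suppose that $i$ and $j$ are in conflict. By Lemma 3(i), the predecessor $r$ of $j$ is in conflict with $j$. Both $i$ and $r$ are outer, so they do not form an inversion, and $y_r\ge y_i>y_j$. Exchanging $r$ and $j$ would remove an inversion, which is impossible. Hence $x_i\le a_j$, and $i$ hides $j$. Symmetrically, if $y_j<a_i$, then $j$ hides $i$.

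Intersecting opposite moves form an inversion, so Lemma 1 applies. Also, there are no inversions among visible indices.

Give each visible move a label that is even for right moves and odd for left moves: the label $k$ in $Z_k$, as (S1) allows, and $k-1$ or $k$ in $K_k$. Within an even knot, visible left moves precede visible right moves. So the labels do not decrease along the list.

If $D$ has opposite signs at $t<t'$, then the corresponding visible moves are disjoint. Both $x$ and $y$ are non-decreasing along the visible indices, so the move containing $t$ comes first in the list. Its label is strictly smaller, because the parities differ. The labels lie between $s$ and $s+\ell-1$. Therefore, $D$ changes sign at most $\ell-1$ times, and if it does so exactly $\ell-1$ times, its last sign is $(-1)^{s+\ell-1}$.

It follows that $(-1)^{s+\ell-1}qD\ge0$ for a monic $q$ of degree $\ell-1$ with roots in $[0,1]$. Indeed, put roots at the sign changes. Put any spare roots at 0, except for one at 1 if the sign must be reversed. The absolute values of the coefficients of $q$ add up to at most $2^{\ell-1}$, so (1) gives the inequality. ∎

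*Step 5: correctness.* Rules R6 and R7 and rounding change each $p_k$, $k\le m$, by a total of at most $\Delta=(T+1)mn\delta$. Suppose that some sample $y$ has power sums $c_1,\dots,c_m$. Let $\eta_\ell$ be the value of $\max_{k\le\ell}|p_k(x)-c_k|$ after round $\ell$, and let $\eta_0=0$. Throughout round $\ell$, the errors in $p_1,\dots,p_{\ell-1}$ are at most $\eta_{\ell-1}+\Delta$.

Consider the quantity $e=\sigma\cdot(c_\ell-p_\ell(x))$. At the start of the round, Lemma 4 with $s=0$ gives $e\ge-\ell2^\ell\eta_{\ell-1}$. After any step, $e\ge-\Delta$ by Step 1. At the end of the round, either $e\le\delta$, or $Z_0$ and $K_1$ are empty. In the latter case, Lemma 4 with $s=1$ gives $e\le\ell2^\ell(\eta_{\ell-1}+\Delta)$. Thus

$$\eta_\ell\le\ell2^\ell(\eta_{\ell-1}+\Delta),\qquad\text{and so}\qquad \eta_m\le2^{m(m+1)}\Delta .$$

We can therefore choose $N$ of polynomial size so that $\eta_m\le\varepsilon$. Then a possible combination is never rejected, and the matching problem is solved.

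Finally, consider the states at the beginning and at the end of the additional round. This round can only end through R1. So these two states satisfy the assumption of Lemma 4 for $\ell=m+1$, with $s=0$ and $s=1$, respectively. Their errors in $p_1,\dots,p_m$ are at most $\eta_m+\Delta$, where $\Delta$ now refers to $m+1$ rounds.

Fix $s$ and let $\delta\to0$. There are finitely many lists and divisions into groups, and for each of them, the conditions defining a state are closed. So some subsequence of these states converges to a state of the same type, whose sample $x^*$ has exactly the power sums $c_1,\dots,c_m$. By Lemma 4, $p_{m+1}(x^*)$ is an endpoint of the desired range, and the two values of $s$ give opposite endpoints.

For the computed sample $x$, we apply Lemma 4 to both $(x,x^*)$ and $(x^*,x)$, and get
$$|p_{m+1}(x)-p_{m+1}(x^*)|\le(m+1)2^{m+1}(\eta_m+\Delta).$$
This is at most $\varepsilon$ for some $N$ of polynomial size. ∎

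**Proof of Theorem 4.** We use the NP-complete partition problem [4]: given positive integers $s_1,\dots,s_k$, are there signs $e_j=\pm1$ with $\sum e_js_j=0$? Put

$$\alpha=\frac1{100\sum_j s_j},\qquad W(t)=\prod_{j=1}^k(t-j),\qquad\varphi(u)=u^3-7u.$$

Choose rationals $r_j>0$ of polynomial size such that $\omega_j=r_j^3W'(j)^2$ satisfies $|\omega_j-s_j|\le\alpha/10$.

Let $h=2^{-N}$. In this proof, the constants in $O(\cdot)$ do not depend on $N$, and their logarithms are bounded by a polynomial in the size of the partition instance. So $N$ of polynomial size makes every $O(h)$ term below smaller than $\alpha$.

Near the point $j$, we use the local coordinate $u$ given by $t=j+hr_ju$. For each $j$, we take three data intervals: one copy of $|u|\le3+\alpha$ and two copies of $|u|\le2+\alpha$. For small $h$, different triples do not meet, so the intervals are 4-wise disjoint. The prescribed moments are those of the $3k$ roots of

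$$P_0(t)=\prod_{j=1}^k\big((t-j)^3-7h^2r_j^2(t-j)\big).$$

By Newton's identities, they are rational and can be computed in polynomial time.

For numbers $\beta_j=O(1)$, let $Q_\beta$ be the polynomial of degree less than $k$ with $Q_\beta(j)=\beta_j\,(hr_jW'(j))^3$. By Lagrange's formula, its coefficients are $O(h^3)$, and its coefficient of $t^{k-1}$ is

$$h^3\sum_j\omega_j\beta_j.\tag{3}$$

If $P=P_0+Q_\beta+R$, where $R$ has degree less than $3k$ and coefficients $O(h^4)$, then

$$\frac{P(j+hr_ju)}{(hr_jW'(j))^3}=\varphi(u)+\beta_j+O(h)\qquad(|u|\le4).\tag{4}$$

*From signs to samples.* Given signs $e_j$, let $\beta_j=6e_js_j/\omega_j$. Then $|\beta_j-6e_j|\le\alpha$ and $\sum\omega_j\beta_j=6\sum e_js_j$.

The polynomial $\varphi+6e_j$ has the simple roots $-3e_j$, $e_j$, $2e_j$. At distance $\alpha$ from each root, its absolute value exceeds $3\alpha$. By (4), $P_0+Q_\beta$ has a root within $\alpha$ of each of these three points, in the local coordinate. So its $3k$ roots form a sample.

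This sample has the prescribed first $2k$ moments. By (3), if $\sum e_js_j=0$, it also has the prescribed moment $M_{2k+1}$.

*From samples to signs.* Let the first $2k$ moments of a sample $x$ be within $h^4$ of the prescribed ones, and let $P(t)=\prod_i(t-x_i)$. By Newton's identities, the part $R$ of $P-P_0$ formed by the terms of degree at least $k$ has coefficients $O(h^4)$. Write the remaining part as $Q_\beta$.

Let $\psi_j$ be the monic cubic whose roots are the local coordinates of the three entries near $j$. The left-hand side of (4) equals $\psi_j(u)+O(h)$. Setting $u=0$ shows that $\beta_j=O(1)$. So (4) applies, and $\psi_j=\varphi+\beta_j+O(h)$ for $|u|\le4$.

All the roots of $\psi_j$ lie in $|u|\le3+\alpha$, so $\psi_j(-3-\alpha)\le0\le\psi_j(3+\alpha)$. Hence
$$|\beta_j|\le\varphi(3+\alpha)+\alpha\le6+22\alpha.$$
At most one root lies outside $|u|\le2+\alpha$, so $\psi_j(2+\alpha)\ge0$ or $\psi_j(-2-\alpha)\le0$. Hence
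$$|\beta_j|\ge-\varphi(2+\alpha)-\alpha\ge6-7\alpha.$$
With $e_j=\operatorname{sign}\beta_j$, we conclude that

$$\Big|\sum_j\omega_j\beta_j-6\sum_je_js_j\Big|\le23\alpha\sum_js_j<1.\tag{5}$$

*NP-hardness.* Take $m=2k+1$ and $\varepsilon=h^4$. If the partition instance has a solution, then the prescribed combination is possible, so an algorithm for the matching problem must return a sample. Conversely, if it returns a sample, then the coefficient (3) is $O(h^4)$, so $\sum\omega_j\beta_j=O(h)$. By (5), the integer $\sum e_js_j$ is then 0.

*Number of components.* Take $s_j=2^j$, and prescribe the first $2k$ moments exactly. By Newton's identities and (3), $M_{2k+1}$ is a non-constant affine function of $\sum\omega_j\beta_j$. This sum takes each of the $2^k$ values $6\sum e_js_j$, which are distinct multiples of 6. By (5), it is always within 1 of one of them. So the set of possible values of $M_{2k+1}$ has at least $2^k$ components. ∎
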